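# Sharp scaling thresholds for kernel maximum correntropy gradient descent with a target outside the RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the scaling parameter $\sigma$ must be for kernel gradient descent under the maximum correntropy criterion (MCC) to attain the minimax rate. Let $\beta\in(0,1]$ be the approximation exponent, $\zeta\in(0,2)$ the capacity exponent, $m$ the sample size, and $\tau\asymp m^{2/(2\beta+\zeta)}$ the sum of the step sizes. The projected last iterate attains the rate $m^{-2\beta/(2\beta+\zeta)}$ when $\sigma^2\gtrsim\max\{\tau^{\beta/2},\min(\tau,m)^{1-\beta}\}$. For the average of the projected iterates, $\sigma^2\gtrsim\max\{\tau^{\beta/2},\tau^{\beta(1-\beta)}\}$ is enough. Both orders are necessary. Under the same assumptions, Hu (2020) obtained a slower rate with $\sigma^2$ of order about $\tau^{3+\beta}$. The second term of each threshold is caused by non-convexity and is present even without noise.

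## 1. Introduction

The maximum correntropy criterion [8] fits a model by maximizing a Gaussian similarity between predictions and observations. An observation with a large residual has almost no influence on the fit, which makes the criterion useful for contaminated data.

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, and write
$$Y=f_\rho(X)+e,\qquad \mathbb E(e\mid X)=0 .$$
Given an independent sample $\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, MCC estimates $f_\rho$ by minimizing
$$\mathcal L(f)=\frac1m\sum_{i=1}^m\phi(f(x_i)-y_i),\qquad \phi(u)=\sigma^2\big(1-e^{-u^2/(2\sigma^2)}\big).$$
The loss is convex only on $[-\sigma,\sigma]$. Outside this interval its derivative $\psi(u)=ue^{-u^2/(2\sigma^2)}$ decays rapidly. A smaller $\sigma$ therefore gives more robustness and a harder optimization problem.

Hu [6] analyzed gradient descent on $\mathcal L$ in a reproducing kernel Hilbert space (RKHS) that need not contain $f_\rho$. In that analysis $\sigma$ is so large that every residual stays in the convex region. We remove the $\epsilon$-loss and the saturation from Hu's rate, and we find the smallest order of $\sigma$ for which the resulting minimax rate holds.

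When $f_\rho$ lies outside the RKHS, the norms of the iterates must grow, and uncontaminated sample points can be carried into the flat part of the loss. We bound the fraction of points that escape in this way, and show by examples that the bound is sharp. An escaped point can later fall back and disturb the fit elsewhere. This is why the last iterate can need a polynomially larger $\sigma$ than the average.

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 and the Appendix contain the proofs.

## 2. Preliminaries and main results

Let $\mathcal X$ be a separable metric space and $K$ a Mercer kernel with $K(x,x)\le1$. Its RKHS $\mathcal H_K$ then satisfies $\|f\|_\infty\le\|f\|_K$. As in [6], the output is bounded. After rescaling $Y$ and $\sigma$, we assume $|Y|\le1$. We write $K_x=K(x,\cdot)$, $B_R=\{f:\|f\|_K\le R\}$, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2$.

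**Definition 1.** For deterministic step sizes $0<\eta_t\le1$, let $f_1=0$ and
$$f_{t+1}=f_t-\eta_tW_t,\qquad W_t=\frac1m\sum_{i=1}^m\psi(f_t(x_i)-y_i)K_{x_i},\qquad 1\le t\le T .$$
Put $\tau_t=\sum_{n<t}\eta_n$ and $\tau=\tau_{T+1}$.

The steps $\eta_t=\eta t^{-\theta}$ of [6] are included, and give $\tau\asymp T^{1-\theta}$.

**Definition 2.** The projection of $f$ is $\hat f=\max\{-1,\min\{f,1\}\}$. The averaged estimator is $\bar f_T=\tau^{-1}\sum_{t=1}^T\eta_t\hat f_t$.

We use the two assumptions of [6].

**Assumption 1.** For some $\beta\in(0,1]$ and $c_\beta>0$,
$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}\le c_\beta\lambda^\beta\qquad\text{for all }\lambda>0 .$$

**Assumption 2.** For some $\zeta\in(0,2)$ and $c_\zeta>0$, the covering numbers of $B_1$ satisfy
$$\mathbb E\log\mathcal N(B_1,u,\|\cdot\|_{\mathbf x})\le c_\zeta u^{-\zeta}\qquad\text{for all }u>0,\ m\ge1 .$$

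Below, $C$ and $c$ denote positive constants that depend only on $\beta,\zeta,c_\beta,c_\zeta$ and may change from line to line.

The scale enters our bounds through two quantities,
$$b_\sigma=\operatorname*{ess\,sup}_x\big|\mathbb E(\psi(e)\mid X=x)\big|,\qquad s=\sigma^{2/(1-\beta)},$$
where $s=\infty$ if $\beta=1$. Since $|e|\le2$, we have $|\psi(e)-e|\le e^2/\sigma^2$, and so $b_\sigma\le\sigma^{-2}$. For conditionally symmetric noise, $b_\sigma=0$. For $0<\delta<1$, set
$$\ell=1+\log\frac1\delta,\qquad \Lambda=\min\Big\{\frac1\delta,\ 1+\frac{\tau\ell}m\Big\},\qquad \varepsilon=\Lambda\tau^{-\beta}+\frac{\tau^{\zeta/2}+\ell}m+b_\sigma^2 .$$

The first theorem controls the norms of the iterates and the largest fraction of escaped points,
$$\Pi=\max_{t\le T+1}\frac1m\#\{i:|f_t(x_i)|>\sigma/8\}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\tau\ge1$, and $\sigma\ge\sigma_0:=16\max\{1,\sqrt{c_\beta}\}$. With confidence at least $1-\delta$,*
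$$\max_{t\le T+1}\|f_t\|_K^2\le C\tau\varepsilon,\qquad \Pi\le C\sigma^{-2}\big(\varepsilon+\Lambda s^{-\beta}\big).$$

**Theorem 2.** *Under the same conditions, with confidence at least $1-\delta$,*
$$\max_{t\le T+1,\ \tau_t\ge\tau/2}\|\hat f_t-f_\rho\|_\rho^2\le C\big(\varepsilon+\Lambda s^{-\beta}\big),\tag{2.1}$$
$$\|\bar f_T-f_\rho\|_\rho^2\le C\big(\varepsilon+\Lambda s^{-1}\big).\tag{2.2}$$
*If $\sigma^2>Cm(\varepsilon+\Lambda s^{-\beta})$, both right-hand sides can be replaced by $C\varepsilon$.*

In particular, (2.1) covers the last iterate $\hat f_{T+1}$. To balance the terms of $\varepsilon$, choose
$$T=\text{the least integer for which }\tau\ge m^{2/(2\beta+\zeta)},\qquad\text{and put } r_m=m^{-2\beta/(2\beta+\zeta)}.\tag{2.3}$$

For the lower bounds, let $\mathcal X$ be the unit ball of the space of square-summable sequences, with $K(x,x')=\langle x,x'\rangle$. Let $\mathcal P$ be the class of distributions with $|Y|\le1$ that satisfy Assumptions 1 and 2, where $c_\beta=22$ and $c_\zeta$ is a sufficiently large constant depending only on $\zeta$. No estimator has a better rate than $r_m$ on $\mathcal P$ (Lemma 8).

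**Theorem 3.** *Let $T$ be given by (2.3), $\sigma\ge16$ and $m\ge C$. For each statement below there is a $\rho\in\mathcal P$ under which it holds with probability at least $1/8$.*

*(a) $\|\bar f_T-f_\rho\|_\rho^2\ge c\,(r_m+\sigma^{-4}+s^{-1})$.*

*(b) $\max_{\tau_t\ge\tau/2}\|\hat f_t-f_\rho\|_\rho^2\ge c\,(r_m+\sigma^{-4}+s^{-\beta})$, provided $s\le cm$.*

*(c) $\|\hat f_{T+1}-f_\rho\|_\rho^2\ge c\,(r_m+\sigma^{-4})$.*

*(d) $\|\hat f_{T+1}-f_\rho\|_\rho^2\ge Ar_m$, provided $s\le c_A\min\{\tau,m\}$. Here $A\ge1$ is arbitrary and $c_A>0$ depends only on $A,\beta,\zeta$.*

Thus, at any fixed confidence above $7/8$ and for every $\sigma\ge\sigma_0$, the worst-case error of $\bar f_T$ has exact order
$$m^{-2\beta/(2\beta+\zeta)}+\sigma^{-4}+\sigma^{-2/(1-\beta)} .$$
The theorems also identify both thresholds for $\sigma$.

**Corollary 1.** *Let $T$ be given by (2.3). To the estimators $\hat f_{T+1}$ and $\bar f_T$ associate, respectively,*
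$$\Sigma_{\rm last}=\max\big\{\tau^{\beta/2},\ \min(\tau,m)^{1-\beta}\big\},\qquad \Sigma_{\rm av}=\max\big\{\tau^{\beta/2},\ \tau^{\beta(1-\beta)}\big\}.$$
*The following statements hold for either estimator and its threshold $\Sigma$.*

*(i) Under Assumptions 1 and 2 there is a constant $C_\delta$, independent of $m$, such that $\sigma^2\ge C_\delta\Sigma$ implies a squared error of at most $C_\delta r_m$ with confidence $1-\delta$. If $2\beta+\zeta\ge2$, then $\sigma^2\ge\max\{\sigma_0^2,\Sigma\}$ suffices, and the bound is $C\ell r_m$.*

*(ii) If $\sigma\ge16$ and $\sigma^2/\Sigma\to0$ as $m\to\infty$, there are $\rho_m\in\mathcal P$ and $A_m\to\infty$ such that the squared error is at least $A_mr_m$ with probability at least $1/8$.*

For symmetric noise, the term $\tau^{\beta/2}$ can be dropped from both thresholds. The other terms remain necessary, because the examples that force them are noise-free.

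**Example 1.** Let $\beta=1/2$ and $\zeta=1$, so that $\tau\asymp m$ and $r_m=m^{-1/2}$. The bound in [6] needs $\sigma^2$ of order about $m^{7/2}$ to approach this rate. The true thresholds are $m^{1/2}$ for the last iterate and $m^{1/4}$ for the average.

## 3. Discussions and comparison with related work

The closest result is Theorem 2 of [6]. With $\tau\asymp\min\{m,m^{2/(2\beta+\zeta)}\}$, it bounds the error of $\hat f_{T+1}$, up to a logarithmic factor, by
$$m^{\epsilon-\min\{2\beta/(2\beta+\zeta),\,\beta\}}+T^{3-2\theta}\sigma^{-2}.$$
For the same stopping time, (2.1) gives
$$C\ell\,\Big(m^{-\min\{2\beta/(2\beta+\zeta),\,\beta\}}+\sigma^{-4}+\sigma^{-2\beta/(1-\beta)}\Big).$$
There is no $\epsilon$, and the cost of the scale no longer grows with $T$. When $2\beta+\zeta<2$, the later stopping time (2.3) also removes the cap $\beta$ on the exponent, at the price of a factor $1/\delta$.

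Guo, Hu and Shi [4] treat robust gradient descent as a perturbation of least squares. The recent distributed analysis of Meng, Mao and Guo [9] follows the same approach. For the correntropy loss and a source exponent $r>1/2$, it requires $\sigma^2\gtrsim T^{2+r}$. At the endpoint $r=1/2$, which is our $\beta=1$, this reads $\sigma^2\gtrsim\tau^{5/2}$, whereas our threshold is $\tau^{1/2}$. Online algorithms are studied in [3]. The bounds of [1] for the correntropy loss and of [18] for the Cauchy loss concern global minimizers, which gradient descent need not find. We know of no earlier upper or lower bound that exhibits the terms $\sigma^{-2/(1-\beta)}$ and $\sigma^{-2\beta/(1-\beta)}$, or the resulting gap between the two estimators.

For convex losses, Schölpple, Liu and Steinwart [10] improve on [7] and obtain minimax rates for gradient descent when $2\beta+\zeta\ge2$, or under an additional hypothesis. For least squares, the range $2\beta+\zeta<2$ is usually handled through an embedding condition [2, 12, 16]. We assume none.

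Several of our tools come from earlier work. Lemma 3 is a local version of the Fejér monotonicity argument used in [10]. Combining the distance recursion with localized noise bounds is in the spirit of [15, 17]. Passing from the empirical to the population norm after truncation is classical [5]. Lemma 5(a) is a form of the known relation between eigenvalues and random entropy [11], and the determinant identity in its proof can be found in [13].

Our results have limits. They assume bounded outputs, use $\beta$ and $\zeta$ in the stopping rule, and do not exploit smoothness beyond $f_\rho\in\mathcal H_K$. The lower bounds are worst-case statements for the stopping time (2.3). Below $\Sigma_{\rm last}$ we prove that the single iterate $\hat f_{T+1}$ is suboptimal, but we do not determine its exact error.

## 4. Error estimations and proofs

Throughout, $\sigma\ge16$. We use $|\psi'|\le1$, $|\psi(u)|\le\min\{|u|,\sigma\}$ and $0\le\phi(u)\le\min\{u^2/2,\sigma^2\}$.

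### 4.1. Error decomposition

Define two 1-Lipschitz functions
$$k(w)=\operatorname{sgn}(w)\min\{|w|,\sigma/4\},\qquad h(w)=\operatorname{sgn}(w)\min\{|w|,(\sigma/2-|w|)_+\}.$$
Both equal $w$ when $|w|\le\sigma/4$. For $f,g\in\mathcal H_K$, with $w=f-g$ and $v=g-f_\rho$, we have pointwise
$$(\hat f-f_\rho)^2\le2k(w)^2+2v^2,\tag{4.1}$$
$$(\hat f-f_\rho)^2\le2h(w)^2+4v^2+4\cdot\mathbf 1\{|f|>\sigma/8\}.\tag{4.2}$$
Indeed, the left side is at most $\min\{4,(w+v)^2\}$, which gives (4.1). It also gives (4.2), because $|v|\le1$ and $|f|\le\sigma/8$ imply $|w|\le\sigma/4$.

The next lemma replaces convexity. It shows that the gradient controls $h(w)$ and the loss controls $k(w)$.

**Lemma 1.** *Let $w,v\in\mathbb R$, $|e|\le2$ and $a=v-e$. Then*
$$\psi(a+w)\,w\ge\tfrac14h(w)^2-\psi(e)h(w)-5v^2,\tag{4.3}$$
$$\phi(a+w)-\phi(a)\ge\tfrac1{10}k(w)^2-\psi(e)k(w)-5v^2,\tag{4.4}$$
$$\phi(a+w)-\phi(a)\le\psi(a+w)\,w+2\sigma^2\,\mathbf 1\{|a+w|>\sigma\}+9v^2.\tag{4.5}$$

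*Proof.* Since $(a+w)w\ge-a^2/4$, we always have $\psi(a+w)w\ge-a^2/4$.

Suppose first that $|v|\ge\sigma/8$. Then $|e|\le|v|$, and $|a|,|h(w)|,|k(w)|\le2|v|$. The left sides of (4.3) and (4.4) are at least $-2v^2$, and the right sides are at most $-2v^2$.

Now let $|v|<\sigma/8$, so that $|a|\le\sigma/4$. If $|w|>\sigma/4$, then $a+w$ has the sign of $w$. Moreover, $\psi'\ge0.3$ on $[-3\sigma/4,3\sigma/4]$, and $h$ vanishes outside $[-\sigma/2,\sigma/2]$. Hence
$$\psi(a+w)w\ge\psi(a+w)h(w)\ge\psi(a)h(w)+0.3\,h(w)^2,$$
$$\phi(a+w)\ge\phi(a+k(w))\ge\phi(a)+\psi(a)k(w)+0.15\,k(w)^2 .$$
Now (4.3) and (4.4) follow from $|\psi(a)+\psi(e)|\le|v|$ and $|uv|\le u^2/20+5v^2$.

If $|a+w|\le\sigma$ and $|v|\le\sigma/2$, then (4.5) follows from convexity on $[-\sigma,\sigma]$. In the remaining cases it follows from
$$\phi(a+w)-\phi(a)-\psi(a+w)w\le\sigma^2+a^2/4\le2\sigma^2+v^2,$$
since $2\sigma^2\le8v^2$ when $|v|>\sigma/2$. ∎

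We apply the lemma at the sample points with $e=e_i:=y_i-f_\rho(x_i)$. Then $a=g(x_i)-y_i$ and $a+w=f(x_i)-y_i$.

### 4.2. Computation error

The gradient of $\mathcal L$ is 1-Lipschitz on $\mathcal H_K$, and $\mathcal L(0)\le1/2$. Therefore
$$\mathcal L(f_{t+1})\le\mathcal L(f_t)-\frac{\eta_t}2\|W_t\|_K^2,\qquad \sum_t\eta_t\|W_t\|_K^2\le1.\tag{4.6}$$

**Lemma 2.** *For every $g\in\mathcal H_K$ and $2\le t\le T+1$,*
$$\|f_t-g\|_K^2+2\sum_{n<t}\eta_n\langle W_n,f_n-g\rangle_K\le\|g\|_K^2+1,\tag{4.7}$$
$$\mathcal L(f_t)-\mathcal L(g)\le\frac{\|g\|_K^2+1}{2\tau_t}+2\sigma^2\Pi+9\|g-f_\rho\|_{\mathbf x}^2.\tag{4.8}$$

*Proof.* To get (4.7), expand $\|f_n-g-\eta_nW_n\|_K^2$, sum over $n<t$, and use (4.6).

A residual $|f_n(x_i)-y_i|>\sigma$ forces $|f_n(x_i)|>\sigma/8$. So for $n<t$, (4.5) and (4.6) give
$$\mathcal L(f_t)-\mathcal L(g)\le\mathcal L(f_n)-\mathcal L(g)\le\langle W_n,f_n-g\rangle_K+2\sigma^2\Pi+9\|g-f_\rho\|_{\mathbf x}^2 .$$
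Average with weights $\eta_n/\tau_t$ and apply (4.7). ∎

The next lemma shows that no point can escape until the loss is already small.

**Lemma 3.** *Let $\|g_0\|_K\le\sigma/16$. For every $t$, either $\|f_t\|_K\le\sigma/8$ or $\mathcal L(f_t)\le\mathcal L(g_0)$.*

*Proof.* Suppose $\mathcal L(f_t)>\mathcal L(g_0)$. We show by induction that $\|f_n-g_0\|_K\le\|g_0\|_K$ for $n\le t$. This is clear for $n=1$. If it holds for some $n<t$, all residuals of $f_n$ and $g_0$ lie in $[-\sigma,\sigma]$. Convexity there and (4.6) give
$$0<\mathcal L(f_{n+1})-\mathcal L(g_0)\le\langle W_n,f_n-g_0\rangle_K-\frac{\eta_n}2\|W_n\|_K^2=\frac{\|f_n-g_0\|_K^2-\|f_{n+1}-g_0\|_K^2}{2\eta_n}.$$
This completes the induction, and $\|f_t\|_K\le2\|g_0\|_K\le\sigma/8$. ∎

### 4.3. Estimations involving empirical process theory

We quote one concentration inequality from [7, 19]. It is the case of variance exponent one in [6, Lemma 4].

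**Lemma 4.** *Let $\mathcal G$ be a class of measurable functions with $\|G\|_\infty\le M$ and $\mathbb EG^2\le M\,\mathbb EG$ for all $G\in\mathcal G$. Suppose that $\mathbb E\log\mathcal N(\mathcal G,u,\|\cdot\|_{\mathbf x})\le au^{-\zeta}$ for all $u>0$, where $a\ge M^\zeta$. With confidence $1-\delta$,*
$$\mathbb EG\le\frac2m\sum_{i=1}^mG(x_i)+C_{M,\zeta}\Big(\Big(\frac am\Big)^{2/(2+\zeta)}+\frac\ell m\Big)\qquad\text{for all }G\in\mathcal G .$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the covariance operator $\mathbb E(K_X\otimes K_X)$. The next lemma is proved in the Appendix.

**Lemma 5.** *(a) Assumption 2 is equivalent to $\omega_j\le c'j^{-2/\zeta}$ for all $j$. Each of $c'$ and $c_\zeta$ can be chosen in terms of the other and $\zeta$.*

*(b) Under Assumption 2, with confidence $1-\delta$, we have $\log\mathcal N(B_1,u,\|\cdot\|_{\mathbf x})\le C(u^{-\zeta}+\ell)$ for all $u>0$.*

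The following noise bound does not involve the range of the function $\chi$. This keeps positive powers of $\sigma$ out of the sample error.

**Lemma 6.** *Let $\chi:\mathbb R\to\mathbb R$ be 1-Lipschitz and $r>0$. With confidence $1-2\delta$,*
$$\frac1m\sum_{i=1}^m\psi(e_i)\chi(w(x_i))\le C\sqrt\varepsilon\,\big(\|\chi(w)\|_{\mathbf x}+r\big)\qquad\text{for all }w\in B_{r\sqrt\tau}.$$

*Proof.* Condition on inputs for which Lemma 5(b) holds. The conditional means of the $\psi(e_i)$ contribute at most $b_\sigma\|\chi(w)\|_{\mathbf x}$. The centered variables $\xi_i=\psi(e_i)-\mathbb E(\psi(e_i)\mid x_i)$ are independent, and each lies in an interval of length 2. By Hoeffding's inequality, for each fixed function $v$,
$$\mathbb P\Big(\frac1m\sum_i\xi_iv(x_i)>\|v\|_{\mathbf x}\sqrt{2u/m}\Big)\le e^{-u}.$$

For $j\ge0$, choose a $2^{-j}r$-net $\mathcal G_j$ of $B_{r\sqrt\tau}$ with $\log|\mathcal G_j|\le C2^{j\zeta}(\tau^{\zeta/2}+\ell)$. Apply the inequality with $u=C'2^{j\zeta}(\tau^{\zeta/2}+\ell)$ to the following functions:

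- for $j=0$, all $\chi(w')$ with $w'\in\mathcal G_0$;
- for $j\ge1$, all $\chi(w')-\chi(w'')$ with $w'\in\mathcal G_j$ and $w''\in\mathcal G_{j-1}$.

For $C'$ large, the total failure probability is at most $\delta$. Telescoping along the net points nearest to $w$ gives
$$\frac1m\sum_i\xi_i\chi(w(x_i))\le C\sqrt\varepsilon\Big(\|\chi(w)\|_{\mathbf x}+r+3r\sum_{j\ge1}2^{-j(1-\zeta/2)}\Big).$$
The series converges because $\zeta<2$. ∎

Let $g_\lambda$ be the minimizer in Assumption 1. Then $\|g_\lambda\|_K^2\le c_\beta\lambda^{\beta-1}$.

**Lemma 7.** *For each $\lambda\in[1/\tau,1]$, with confidence $1-\delta$, we have $\|g_\lambda-f_\rho\|_{\mathbf x}^2\le C\Lambda\lambda^\beta$.*

*Proof.* The variable $(g_\lambda-f_\rho)^2(X)$ has mean at most $c_\beta\lambda^\beta$ and lies in $[0,C\lambda^{\beta-1}]$. Markov's inequality gives the bound $c_\beta\lambda^\beta/\delta$. Bernstein's inequality gives $C\lambda^\beta(1+\ell/(m\lambda))$. Use whichever is smaller. ∎

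### 4.4. Improving the bounds for iterates

We intersect a fixed number of the events above. Dividing $\delta$ by a constant changes $\ell$, $\Lambda$ and $\varepsilon$ only by constant factors, so we do not track this.

*Proof of Theorem 1.* We use two reference functions, $g=g_{1/\tau}$ and $g_0=g_{\lambda'}$, where
$$\lambda'=\max\big\{1/\tau,\ (256c_\beta/\sigma^2)^{1/(1-\beta)}\big\}$$
for $\beta<1$, and $\lambda'=1/\tau$ for $\beta=1$. Since $\sigma\ge\sigma_0$, we have $\lambda'\le1$ and $\|g_0\|_K\le\sigma/16$. Both functions have squared norm at most $c_\beta\tau\varepsilon$, and $\tau\varepsilon\ge1$. By Lemma 7,
$$\|g-f_\rho\|_{\mathbf x}^2\le C\varepsilon,\qquad \|g_0-f_\rho\|_{\mathbf x}^2\le C(\varepsilon+\Lambda s^{-\beta}).\tag{4.9}$$

Let $M\ge\max\{1,\sqrt{c_\beta}\}$ be a constant to be fixed, and put $R=M\sqrt{\tau\varepsilon}$. Apply Lemma 6 to $h$ and to $k$ with $r=3M\sqrt\varepsilon$, so that it covers $B_{3R}$. Whenever $\|f_n-g\|_K\le R$, (4.3) and Young's inequality give
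$$\langle W_n,f_n-g\rangle_K\ge\tfrac18\|h(f_n-g)\|_{\mathbf x}^2-CM\varepsilon,$$
with $C$ independent of $M$. If $\|f_n-g\|_K\le R$ for all $n<t$, then (4.7) yields
$$\|f_t-g\|_K^2+\frac14\sum_{n<t}\eta_n\|h(f_n-g)\|_{\mathbf x}^2\le C_1M\tau\varepsilon,\tag{4.10}$$
where $C_1$ is independent of $M$. Fix $M\ge C_1$, so that the right side is at most $R^2$. Since $\|f_1-g\|_K\le R$, induction proves (4.10) for all $t\le T+1$. In particular $\|f_t\|_K\le2R$, which is the first claim.

For $g'\in\{g,g_0\}$ we now have $f_t-g'\in B_{3R}$. By (4.4), Lemma 6 and Young's inequality,
$$\|k(f_t-g')\|_{\mathbf x}^2\le20\big(\mathcal L(f_t)-\mathcal L(g')\big)+100\|g'-f_\rho\|_{\mathbf x}^2+C\varepsilon.\tag{4.11}$$
Suppose that $|f_t(x_i)|>\sigma/8$ for some $i$. Then $\mathcal L(f_t)\le\mathcal L(g_0)$ by Lemma 3. At every such point, $|k(f_t-g_0)|\ge\sigma/16$. Hence (4.9) and (4.11) give $(\sigma/16)^2\,\Pi\le C(\varepsilon+\Lambda s^{-\beta})$. ∎

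### 4.5. Bounding the total error

*Proof of Theorem 2.* Apply Lemma 4 to the class $\{(\hat f-f_\rho)^2:f\in B_{2R}\}$. Its members take values in $[0,4]$ and are 4-Lipschitz in $f(x)$, so we may take $a=CR^\zeta$. Since $R^\zeta/m\le C\varepsilon^{1+\zeta/2}$, we obtain
$$\|\hat f_t-f_\rho\|_\rho^2\le2\|\hat f_t-f_\rho\|_{\mathbf x}^2+C\varepsilon\qquad\text{for all }t\le T+1.\tag{4.12}$$

If $\tau_t\ge\tau/2$, then (4.8) gives $\mathcal L(f_t)-\mathcal L(g)\le C\varepsilon+2\sigma^2\Pi$. By (4.1), (4.11) and (4.12),
$$\|\hat f_t-f_\rho\|_\rho^2\le C(\varepsilon+\sigma^2\Pi).$$
By Jensen's inequality, (4.2), (4.10) and (4.12),
$$\|\bar f_T-f_\rho\|_\rho^2\le\frac1\tau\sum_{t\le T}\eta_t\|\hat f_t-f_\rho\|_\rho^2\le C(\varepsilon+\Pi).$$
Theorem 1 and the identity $\sigma^{-2}s^{-\beta}=s^{-1}$ now give (2.1) and (2.2).

If $\sigma^2>Cm(\varepsilon+\Lambda s^{-\beta})$, then Theorem 1 gives $m\Pi<1$. Since $m\Pi$ is an integer, $\Pi=0$. ∎

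### 4.6. Lower bounds

The terms $r_m$ and $\sigma^{-4}$ come from standard examples, which are treated in the Appendix.

**Lemma 8.** *Let $T$ be given by (2.3) and $m\ge C$.*

*(a) For every estimator there is a $\rho\in\mathcal P$ under which its squared error is at least $cr_m$ with probability at least $1/8$.*

*(b) If $\sigma^{-4}\ge800/m$, there is a $\rho\in\mathcal P$ under which both $\hat f_{T+1}$ and $\bar f_T$ have squared error at least $c\sigma^{-4}$ with probability at least $1/2$.*

The terms involving $s$ all come from one construction.

**Proposition 1.** *Let $\beta<1$ and $0<\gamma\le1$, and let $T$ be given by (2.3). Suppose that $s/\min\{\tau,m\}$ is sufficiently small in terms of $\beta,\zeta,\gamma$. Then there is a noise-free $\rho\in\mathcal P$ such that, with probability at least $1/2$,*
$$\|\bar f_T-f_\rho\|_\rho^2\ge\frac cs,\qquad \|\hat f_{T+1}-f_\rho\|_\rho^2\ge(\gamma\tau)^{-\beta},\qquad \max_{\tau_t\ge\tau/2}\|\hat f_t-f_\rho\|_\rho^2\ge cs^{-\beta}.$$

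In the example, fitting the coordinates $1,\dots,J$ pushes the prediction at a rare input $a$ into the flat part of the loss. A slowly learned coordinate, labelled $*$, brings it back shortly before time $\tau$. The fall then displaces coordinate $0$, which had been fitted well.

*Proof.* The symbol $o(\cdot)$ refers to the limit $s/\min\{\tau,m\}\to0$ with $\beta,\zeta,\gamma$ fixed. All estimates are uniform in $t$, $\sigma$ and the step sizes. Note that $\sigma^2=s^{1-\beta}$ and $s\ge256$.

**Step 1: the distribution.** Put
$$N=(\tau/s)^\beta,\quad H=\sigma\sqrt{2\log N},\quad \Delta=\gamma\tau,\quad \vartheta=\gamma/300,\quad Q=2^{13/(1-\beta)}.$$
Then $N\to\infty$ and $\psi(uH)=uHN^{-u^2}$. Let $J$ be the largest integer with $2^J-1\le H/\sigma$, and let $\sigma'=H/(2^J-1)\in[\sigma,3\sigma]$. Take orthonormal vectors $\mathbf e_j$ for $j\in\{*,0,1,\dots,J\}$, with the following parameters.

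| $j$ | $p_j$ | $\lambda_j$ | $a_j$ | $w_j^\circ$ |
|---|---|---|---|---|
| $1,\dots,J$ | $2^{-j-2}$ | $Q^{-j}/s$ | $2^{-j-1}$ | $2\sigma'4^j$ |
| $0$ | $1/4$ | $\Delta^{-\beta}H^{-2}$ | $1/2$ | $0$ |
| $*$ | $1/4$ | $\dfrac{\log2}{(1-2\vartheta)\tau}$ | $H\Delta^{-(1-\beta)/2}$ | $-2\Delta^{(1-\beta)/2}$ |

Define
$$C_Q=6Q+6\sum_{j\ge1}Q^{2j}e^{1-2^j/3},\qquad \mu=\frac1{2C_Qs}.$$
The input equals $u_j=\sqrt{\lambda_j/p_j}\,\mathbf e_j$ with probability $p_j$, equals $a=\sum_ja_j\mathbf e_j$ with probability $\mu$, and equals $0$ otherwise. The output is $Y=\langle w^\circ,X\rangle$. Since $\sum_{j\ge1}a_jw_j^\circ=2H=-a_*w_*^\circ$, we have $f_\rho(a)=0$.

The definitions give $J\to\infty$, $Q^J=(\log N)^{O(1)}$, $\lambda_*\le1/\tau$, and
$$a_*=o(1),\qquad a_*^2\lambda_0=1/\Delta,\qquad \lambda_0\tau\to\infty,\qquad \lambda_0s=\frac{\gamma^{-\beta}}{2N\log N}.\tag{4.13}$$

We check that $\rho\in\mathcal P$. All inputs have norm at most 1. For $j\ge1$, the squared label at $u_j$ is at most $144(32/Q)^j<1$, and the label at $u_*$ is $o(1)$. For $j\ge1$, the $j$th coordinate of every input is at most $2^{-j}$. Hence $\omega_{n+3}\le4^{-n}$, and Lemma 5(a) gives Assumption 2.

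For Assumption 1, note that
$$\sum_{j\ge1}\lambda_j^{1-\beta}(w_j^\circ)^2\le36\sum_{j\ge1}2^{-9j}\le1 .$$
If $\lambda\le1/\Delta$, then $\lambda\le\lambda_J$, and so $\mathcal D(\lambda)\le\lambda\|w^\circ\|^2\le5\lambda^\beta$. If $\lambda>1/\Delta$, take
$$w_j=w_j^\circ\,\mathbf 1\{\lambda_j\ge\lambda\}\ \ (j\ge1),\qquad w_*=0,\qquad w_0=-2\sum_{j\ge1}a_jw_j .$$
Then $\langle w,a\rangle=0$ and $w_0^2\le\min\{16H^2,\sum_{j\ge1}w_j^2\}$. Therefore
$$\mathcal D(\lambda)\le2\sum_{j\ge1}\min\{\lambda,\lambda_j\}(w_j^\circ)^2+20\Delta^{-\beta}\le22\lambda^\beta .$$

Since $(2^J+s)/m\to0$, Chebyshev's inequality shows that, with probability $1-o(1)$, the empirical frequencies satisfy $\hat p_j=(1+o(1))p_j$ for all $j$ and $\hat\mu=(1+o(1))\mu$. The rest of the proof is deterministic on this event.

**Step 2: the recursion.** Write $f_t=\langle w_t,\cdot\rangle$, and set
$$Z_t=f_t(a),\qquad F_t=\hat\mu\,\psi(Z_t),\qquad q_{j,t}=a_j(w_j^\circ-w_{j,t}).$$
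The algorithm becomes
$$q_{j,t+1}=(1-\eta_t\nu_{j,t})q_{j,t}+\eta_ta_j^2F_t,\qquad \nu_{j,t}=\lambda_j\frac{\hat p_j}{p_j}\exp\Big(-\frac{\lambda_jq_{j,t}^2}{2p_ja_j^2\sigma^2}\Big).\tag{4.14}$$
Let $P_t=\sum_{j=1}^Jq_{j,t}$, $V_t=q_{0,t}$ and $U_t=-q_{*,t}$. Then
$$Z_t=U_t-P_t-V_t,\qquad U_1=P_1=2H,\qquad V_1=0 .$$
We claim that for all $t$,
$$Z_t\ge0,\qquad q_{j,t}\ge0\ \ (0\le j\le J),\qquad U_t\le2H.\tag{4.15}$$

This holds at $t=1$. If it holds at $t$, then all $|q_{j,t}|\le2H$. The fraction inside the exponential in (4.14) is therefore $o(1)$ for $j\in\{0,*\}$. For $j\ge1$ it is at most $64\cdot8^j\lambda_j\log N\le\frac12\log N$. With (4.13), this gives
$$\nu_{0,t}=(1+o(1))\lambda_0,\qquad \nu_{*,t}=(1+o(1))\lambda_*,\qquad \nu_{*,t}\le\nu_{0,t}\le\nu_{j,t}\le\tfrac12\ \ (j\ge1).$$
Since $F_t\ge0$, the last two conditions in (4.15) persist. So does the first, because
$$\begin{aligned}Z_{t+1}&=Z_t-\eta_t\|a\|^2F_t+\eta_t\Big(\sum_{j=0}^J\nu_{j,t}q_{j,t}-\nu_{*,t}U_t\Big)\\&\ge(1-\eta_t\hat\mu-\eta_t\nu_{0,t})Z_t+\eta_t(\nu_{0,t}-\nu_{*,t})U_t\ge0.\end{aligned}\tag{4.16}$$

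**Step 3: the point $a$ escapes.** Let $t_1$ be the first index with $\tau_{t_1}\ge sQ^{2J}$. Then $H\tau_{t_1}/\tau=o(\sigma)$. Put $I_t=\sum_{n<t}\eta_nF_n$. We show by induction that $I_t\le\sigma$ for $t\le t_1$.

Suppose $I_t\le\sigma$, and let $n\le t\le t_1$. For $j\ge1$, (4.14) gives $q_{j,n}\le q_{j,1}+a_j^2\sigma$. The residual at $u_j$ is thus at most $1+\sigma/4$ in absolute value, so $\nu_{j,n}\ge\lambda_j/2$. It follows that
$$q_{j,n}\le\sigma'2^je^{-\lambda_j\tau_n/2}+a_j^2\sigma,\qquad V_n\le\sigma/4,\qquad U_n\ge2H-o(\sigma).\tag{4.17}$$
Consequently,
$$Z_n\ge\sigma'\sum_{j=1}^J2^j\big(1-e^{-\lambda_j\tau_n/2}\big)-\sigma .$$

Now let $t<t_1$. The indices with $\tau_n<sQ$ have total step size at most $2sQ$. For any other $n\le t$, let $j\le J$ be the largest integer with $sQ^j\le\tau_n$. Then $\tau_n<sQ^{2j}$ and $Z_n\ge\sigma(2^j/3-1)$. Using $\psi(z)\le3\sigma e^{-z/\sigma}$ for $z\ge0$, we get
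$$I_{t+1}\le3\hat\mu\sigma\Big(2sQ+\sum_{j\ge1}2sQ^{2j}e^{1-2^j/3}\Big)=\hat\mu\sigma sC_Q\le\sigma .$$
This completes the induction. By (4.17), $P_{t_1}=o(H)$, and $V_n=o(H)$ for $n\le t_1$.

**Step 4: it stays outside.** Summing (4.14) for $j=0$ gives $I_t=4V_t+4\sum_{n<t}\eta_n\nu_{0,n}V_n$. Let $G_t=2e^{-\lambda_*\tau_t}$. Solving (4.14) for $j=*$ gives $G_tH-a_*^2I_t-o(H)\le U_t\le G_tH+o(H)$. By (4.13), for all $t\le T+1$,
$$G_tH-\frac5\Delta\sum_{n<t}\eta_nV_n-o(H)\le U_t\le G_tH+o(H).\tag{4.18}$$

Put $\alpha=\gamma\vartheta/50$. We claim that
$$P_t+V_t\le\alpha H\quad\text{and}\quad Z_t\ge(1+\vartheta/4)H\qquad\text{if }t\ge t_1,\ \tau_t\le(1-3\vartheta)\tau.\tag{4.19}$$
The first inequality holds at $t_1$. Suppose it holds from $t_1$ up to such an index $t$. Since $G_t\ge2^\vartheta\ge1+\vartheta/2$, (4.18) gives
$$Z_t/H\ge1+\vartheta/2-\vartheta/10-\alpha-o(1)\ge1+\vartheta/4 .$$
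Hence $F_t\le2H\hat\mu N^{-1-\vartheta/2}=o(\lambda_0H)$ by (4.13), and
$$P_{t+1}+V_{t+1}\le(1-\eta_t\nu_{0,t})\alpha H+\eta_tF_t\le\alpha H .$$
This proves (4.19).

The indices in (4.19) have total step size at least $3\tau/4$, and $\hat f_t(a)=1$ for each of them. At all other indices $\hat f_t(a)\ge0$. So $\bar f_T(a)\ge3/4$, and $\|\bar f_T-f_\rho\|_\rho^2\ge\mu/2$. This is the first assertion.

**Step 5: it falls back.** By (4.19) and $V_n\le2H$, we have $\sum_{n\le T}\eta_nV_n\le(\alpha+6\vartheta)H\tau$. Since $G_t\ge0.99$, (4.18) gives $U_t\ge3H/4$ for all $t\le T+1$.

Also, $\sum_{j\ge1}a_j^2\le a_0^2/3$, so (4.14) implies
$$P_{t+1}-V_{t+1}/3\le(1-\eta_t\nu_{0,t})(P_t-V_t/3).$$
Thus $P_t\le V_t/3+o(H)$ for $t\ge t_1$.

Consider the indices $t\le T$ with $\tau_t\ge(1-\vartheta)\tau$. For these, $G_t\le2^{-\vartheta}$, and hence $Z_t\le U_t\le(1-\vartheta/2)H$. There are two cases.

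- If $Z_t\ge\sigma$, then $F_t\ge\frac12\hat\mu HN^{-1+\vartheta/2}$, because $\psi$ decreases on $[\sigma,\infty)$. So $F_t/(\lambda_0H)\to\infty$, and $V_{t+1}\ge V_t+\eta_t\lambda_0H$.
- If $Z_t<\sigma$, then $P_t+V_t\ge3H/4-\sigma$. So $V_t\ge(9/16-o(1))H$, and $V_{t+1}\ge H/2$.

The first case cannot hold at all these indices, since $\lambda_0\vartheta\tau\to\infty$ and $V_t\le2H$. Once the second case has occurred, $V$ stays at least $H/2$. Therefore
$$|f_{T+1}(u_0)|=4\sqrt{\lambda_0}\,V_{T+1}\in\big[2\Delta^{-\beta/2},\,8\Delta^{-\beta/2}\big].$$
This value is $o(1)$, so the projection does not change it. Since $f_\rho(u_0)=0$ and $p_0=1/4$, the second assertion follows.

**Step 6: the error during the fall.** Let $t_2$ be the first index after $t_1$ with $Z_{t_2}<\sigma$. By Steps 4 and 5, $t_2\le T$ and $\tau_{t_2}>(1-3\vartheta)\tau$. The identity in (4.16) gives
$$Z_n-Z_{n+1}\le\eta_n(\hat\mu\sigma+4H/\tau)\le\eta_n\sigma/s .$$
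So for $n<t_2$ with $\tau_n\ge\tau_{t_2}-s$, we have $\sigma\le Z_n\le2\sigma$, and hence $F_n\ge\mu\sigma/4$. These indices have total step size between $s-1$ and $s$. Since $\nu_{1,n}\le2/(Qs)$, (4.14) yields $q_{1,t_2}\ge c\mu s\sigma\ge c\sigma$. Thus
$$f_\rho(u_1)-f_{t_2}(u_1)=\sqrt{\lambda_1/p_1}\;q_{1,t_2}/a_1\ge cs^{-\beta/2}.$$
Because $f_\rho(u_1)\in[0,1]$, a gap of this order survives the projection. As $p_1=1/8$, the third assertion follows. ∎

*Proof of Theorem 3.* A sum of at most three terms is at most three times its largest term, so the terms can be treated separately. Lemma 8 supplies $r_m$ and $\sigma^{-4}$, since $\sigma^{-4}\le800r_m$ whenever Lemma 8(b) does not apply. This proves (c).

If $s/\min\{\tau,m\}$ is below the constant of Proposition 1 for $\gamma=1$, that proposition supplies the remaining terms in (a) and (b). Otherwise $s^{-1}\le C/\min\{\tau,m\}\le Cr_m$, which proves (a). If in addition $s\le cm$ with $c$ small, then $s\ge c\tau$, so $s^{-\beta}\le Cr_m$. This proves (b).

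For (d), note that $\tau^{-\beta}\ge r_m/2$, and apply Proposition 1 with $\gamma=(2A)^{-1/\beta}$. ∎

*Proof of Corollary 1.* Under (2.3), $r_m\asymp\tau^{-\beta}\asymp\tau^{\zeta/2}/m$. If $\sigma^2\ge\tau^{\beta/2}$, then $\varepsilon\le C(\Lambda+\ell)r_m$. Moreover, $\sigma^2\ge\tau^{\beta(1-\beta)}$ gives $s^{-1}\le\tau^{-\beta}$, and $\sigma^2\ge(\tau/2)^{1-\beta}$ gives $s^{-\beta}\le2\tau^{-\beta}$. This proves (i) for $\bar f_T$, and for $\hat f_{T+1}$ when $\tau\le2m$. If $2\beta+\zeta\ge2$, then $\tau\le2m$ and $\Lambda\le3\ell$, which gives the stated dependence on $\delta$.

If $\tau>2m$ and $\sigma^2\ge C_\delta\Sigma_{\rm last}$, then $s\ge m$, and
$$m(\varepsilon+\Lambda s^{-\beta})\le Cm^{1-\beta}/\delta .$$
For $C_\delta$ large, the last statement of Theorem 2 applies and completes the proof of (i).

If $\sigma^2/\Sigma_{\rm av}\to0$, then $(\sigma^{-4}+s^{-1})/r_m\to\infty$, and Theorem 3(a) applies. If $\sigma^2/\Sigma_{\rm last}\to0$, then $\min\{\sigma^4r_m,\ s/\min(\tau,m)\}\to0$, and for each $m$ we use Theorem 3(c) or (d). This proves (ii). ∎

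## 5. Appendix

*Proof of Lemma 5.* Let $\hat\omega_j$ be the eigenvalues of $\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. Under $\|\cdot\|_{\mathbf x}$, the ball $B_1$ is an ellipsoid with semi-axes $\sqrt{\hat\omega_j}$. Write $\mathcal N(u)$ for its covering number.

If $\hat\omega_j\ge4u^2$, a volume comparison gives $\mathcal N(u)\ge2^j$. By the law of large numbers in Hilbert–Schmidt norm, $\hat\omega_j\to\omega_j$ almost surely as $m\to\infty$. For $\omega_j>0$, take $u=\sqrt{\omega_j}/3$. Assumption 2 then gives $j\log2\le c_\zeta(3/\sqrt{\omega_j})^\zeta$, which is the eigenvalue bound.

Conversely, assume the eigenvalue bound. Let $\mathbf K$ be the Gram matrix, and put
$$D(u)=\prod_j(1+\hat\omega_j/u^2)=\det\big(I+\mathbf K/(mu^2)\big).$$
Discard the axes of length at most $u$ and cover the remaining ellipsoid by a volume argument. This gives
$$\mathcal N(2u)\le\prod_{\hat\omega_j>u^2}\frac{3\sqrt{\hat\omega_j}}u\le D(u)^2 .$$
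By the Cauchy–Binet formula, a principal minor of $\mathbf K$ of order $n$ has expectation $n!\sum_{j_1<\dots<j_n}\omega_{j_1}\cdots\omega_{j_n}$; see [13]. Expand $D(u)$ in principal minors and use $\binom mn n!\le m^n$. We obtain
$$\mathbb ED(u)\le\prod_j(1+\omega_j/u^2)\le\exp\Big(\int_0^\infty\log\big(1+c'x^{-2/\zeta}u^{-2}\big)\,dx\Big)=\exp(Cu^{-\zeta}).$$
Jensen's inequality completes (a).

For (b), apply Markov's inequality to $D(2^{-j})$ with failure probability $2^{-j}\delta$, for each $j\ge1$. With confidence $1-\delta$, we get $\log\mathcal N(2^{1-j})\le C(2^{j\zeta}+\ell)$ for all $j$. Monotonicity in $u$, together with $\mathcal N(u)=1$ for $u\ge1$, gives the claim. ∎

*Proof of Lemma 8.* (a) Let $d=\lceil m^{\zeta/(2\beta+\zeta)}\rceil$ and $\alpha=\frac14d^{-\beta/\zeta}$. Let $X$ be uniform on the points $d^{1/2-1/\zeta}\mathbf e_j$, $1\le j\le d$. At the $j$th point, let $Y\in\{-1,1\}$ have mean $\alpha\iota_j$, where $\iota\in\{-1,1\}^d$.

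The nonzero eigenvalues all equal $d^{-2/\zeta}$, and $\mathcal D(\lambda)\le\alpha^2\min\{1,\lambda d^{2/\zeta}\}\le\lambda^\beta$. So these distributions lie in $\mathcal P$.

Two sample laws whose sign vectors differ in one place have Kullback–Leibler divergence at most $4m\alpha^2/d\le1/4$. By Assouad's lemma [14], for some $\iota$ the expected fraction of points at which the estimator has the wrong sign is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/8$. On that event the squared error is at least $\alpha^2/8\ge cr_m$.

(b) Let $X=\mathbf e_1$. Let $Y=-1$ with probability $1/3$ and $Y=1/2$ otherwise. Then $f_\rho=0$, $\rho\in\mathcal P$, and
$$\mathbb E\psi(Y)=\tfrac13\big(e^{-1/(8\sigma^2)}-e^{-1/(2\sigma^2)}\big)\ge\frac1{10\sigma^2}.$$
By Chebyshev's inequality, $q:=\frac1m\sum_i\psi(y_i)\ge1/(20\sigma^2)$ with probability at least $1/2$.

On this event, put $w_t=f_t(\mathbf e_1)$. Since $\psi$ is 1-Lipschitz, $w_t\ge0$ implies $w_{t+1}\ge(1-\eta_t)w_t+\eta_tq$. Hence $w_t\ge q(1-e^{-\tau_t})$ for all $t$. As $q\le1$, and $\tau\ge4$ for $m\ge C$, both $\hat f_{T+1}(\mathbf e_1)$ and $\bar f_T(\mathbf e_1)$ are at least $q/4$. ∎
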